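# Coverable Latent Dynamics Can Be Learned from Rich Observations in Quasi-Polynomially Many Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows its latent dynamics exactly may still need exponentially many episodes to control them through an unknown observation process. Amortila et al. (2024a) showed that *pushforward* coverability of the latent dynamics prevents this, and left open the case of ordinary coverability. We show that ordinary coverability also rules out exponential lower bounds. Given a realizable class $\mathcal M$ of latent models and a realizable class $\Phi$ of decoders, our algorithm finds an $\varepsilon$-optimal policy in $(AHC/\varepsilon)^{O(\log H)}\log(|\mathcal M||\Phi|)$ episodes, where $A$ is the number of actions, $H$ is the horizon and $C$ is the latent coverability. The latent state space may be arbitrarily large, the observation noise may be arbitrarily correlated over time, and no resets are used. The main tool is a convex program built from conditional expectations. Its solution is an exploration policy on which all hypotheses that fit the data nearly agree, even when their decoders differ. Whether the bound can be made polynomial remains open.

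## 1 Introduction

In many control problems the dynamics are well understood and perception is the hard part. We may have a good model of a warehouse, yet see it only through cameras whose relation to the model's state must be learned. Rich-observation reinforcement learning formalizes this by giving the learner a class of decoders, one of which recovers the latent state. The problem is tractable when the latent state space is small (Krishnamurthy et al., 2016; Du et al., 2019; Misra et al., 2020), and when it is low-dimensional with Lipschitz dynamics (Song et al., 2024).

Large latent spaces behave differently. Song et al. (2024) construct a *known* latent MDP with horizon $O(\log N)$, and a class of $N$ decoders, for which learning takes $\Omega(N/\log N)$ episodes. Amortila et al. (2024a) show that most standard tractability conditions fail in this way once observations are added. Their positive result assumes pushforward coverability, meaning that one distribution dominates the next-state law of every state-action pair. This excludes any system that remembers many bits from one step to the next.

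**Coverable latent dynamics.** Coverability (Xie et al., 2023) asks only that one distribution dominate the state occupancy of every policy. It limits what the agent can influence, and does not limit what the state can remember. It suffices for learning with a model class when the state is observed. Amortila et al. (2024a) leave open whether it suffices under rich observations. To our knowledge, the best bound available in that setting is the $A^H$ of importance sampling.

> *Does coverability of the latent dynamics remove the exponential cost of not knowing the decoder?*

We show that it does. We use conditional expectations that resemble the *pseudobackups* of Song et al. (2024), which replace the Bellman operator by a regression under the data distribution, and, like them, we judge a decoder against rival decoders. Their analysis discretizes the latent space, which is not possible here. Our method includes a second kind of pseudobackup that also conditions on a future observation.

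### 1.1 Contributions

- **(C1) Statistical complexity.** We prove a quasi-polynomial sample complexity bound for every coverable latent MDP (Theorem 3.1). It does not depend on the number of latent states or observations.
- **(C2) An identifiable exploration policy.** We give a convex program that turns a distribution over trajectories into an exploration policy. Its solution is unaffected by observation noise and stable under perturbation of the data (Theorem 4.1). Applied recursively, it yields a near-optimal policy (Theorem 4.2).
- **(C3) End-to-end algorithm.** We learn these policies on time intervals of doubling length, so that estimation error is amplified $\lceil\log_2H\rceil$ times instead of $H$ times (Algorithm 1).

We fall short of a polynomial bound, which is what *statistical modularity* in the sense of Amortila et al. (2024a) requires. Our algorithm is also not computationally efficient.

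**Paper organization.** Section 2 defines the setting, Section 3 states (C1), and Section 4 develops (C2) and (C3). Section 5 lists open questions. Further related work and all proofs are in the appendix.

## 2 Problem Setting

**Latent MDPs.** A latent MDP $M$ has state space $\mathcal S$, an action space $\mathcal A$ of size $A$, and horizon $H\ge2$. At step $h$, action $a_h$ produces a reward $r_h\in[0,1]$ and a state $s_{h+1}\sim M_h(\cdot\mid s_h,a_h)$. The initial state $s_1$ and terminal state $s_{H+1}$ are fixed. In the true model $M^\star$, we have $\sum_hr_h\le1$ almost surely. States, observations and rewards take finitely many values, and no bound depends on how many.

**The observation model.** Before each episode, the environment draws a hidden *table* $g=(g_h(s))_{h,s}$ with entries in the observation space $\mathcal X$. Its law is arbitrary and unknown. Tables are i.i.d. across episodes and independent of the latent transition and reward noise. The learner observes $x_h=g_h(s_h)$ and the rewards. We take $x_1$ to be fixed, which can be arranged by prepending a dummy step.

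**Example 2.1.** Tables with independent entries give exactly the latent-dynamics model of Amortila et al. (2024a). Correlated entries also allow observations to carry an unmodeled exogenous process, as in Efroni et al. (2022).

**Assumption 2.1 (Latent coverability).** For a known $C$ and every $h$, the model $M^\star$ satisfies $\sum_{s}\max_\pi\mathbb P^\pi(s_h=s)\le C$.

This is the cumulative reachability form of state coverability (Xie et al., 2023).

**Example 2.2.** Let $s=(y,\xi)$, where $y\in[S]$ is an inventory level and $\xi$ is a large uncontrolled Markov chain that drives demand and prices. Since $\mathbb P^\pi(y,\xi)\le\mathbb P(\xi)$, we may take $C=S$. Pushforward coverability can be as large as the number of values of $\xi$. Nor can $\xi$ be ignored as noise, because it affects transitions and rewards.

**Function approximation and learning objective.** A decoder is a sequence of maps $\phi_h:\mathcal X\to\mathcal S$. A table is *compatible* with $\phi$ if $\phi_h(g_h(s))=s$ for all $h$ and $s$. The learner is given a finite hypothesis class $\Theta=\mathcal M\times\Phi$. We discard decoders that have no compatible table.

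**Assumption 2.2 (Realizability).** There is $\theta^\star=(M^\star,\phi^\star)\in\Theta$ such that the table is almost surely compatible with $\phi^\star$.

The learner has no class of emission distributions. It must return a policy $\hat\pi$ with $J(\hat\pi)\ge J^\star-\varepsilon$, where $J$ is expected total reward and $J^\star$ is the optimal value of $M^\star$.

**Additional notation.** We write $n=AHC/\varepsilon$, and $\mathrm{poly}(n)$ denotes a quantity at most $n^{c_0}$ for an absolute constant $c_0$. Squared Hellinger distance is $D_{\mathsf H}^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. Conditional expectations on null events are set to zero.

## 3 Statistical Complexity of Coverable Latent Dynamics

Two standard approaches fail in this setting. Optimistic value-based methods need a small class that is closed under Bellman backups. The backup of a function built from a wrong decoder depends on the unknown emissions, and may be an essentially arbitrary function on $\mathcal S$. Likelihood methods need a model of the emissions, which we do not have. Our main result needs neither.

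**Theorem 3.1 (PAC upper bound).** *Suppose Assumptions 2.1 and 2.2 hold, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 yields a Markov policy $\hat\pi$ with $J(\hat\pi)\ge J^\star-\varepsilon$. The number of episodes is at most*
$$\Big(\frac{AHC}{\varepsilon}\Big)^{O(\log H)}\log\frac{2|\mathcal M||\Phi|}{\delta}.$$

For comparison, the lower bound of Song et al. (2024) has $|\mathcal M|=1$, $|\Phi|=N$, $A=2$, $H=O(\log N)$ and constant $\varepsilon$, and requires $\Omega(N/\log N)$ episodes. Any family with these parameters and $C=\mathrm{poly}(H)$ is learnable in $\exp(O((\log\log N)^2))$ episodes.

## 4 An Algorithm for Coverable Latent Dynamics

Suppose we explore with a policy that depends only on the true latent states. The latent trajectory is then independent of the table, and its law can be computed from the model. We cannot expect to obtain such a policy by identifying $\phi^\star$, since different decoders may explain the same data. We therefore construct a policy that is nearly the same for all of them.

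### 4.1 Exploration Policies from Two-Sided Pseudobackups

**Intervals and options.** An interval $I=[u,v]$, with $1\le u<v\le H+1$, has *level* $\lceil\log_2(v-u)\rceil$. If $v-u\ge2$, its *children* are its subintervals of length at most $\lceil(v-u)/2\rceil$. Children have smaller level. Every subinterval of $I$ splits into at most two children.

An *option* on $I$ is a family of distributions $q_t(\cdot\mid x_u,x_t)$ on $\mathcal A\cup\{\bot\}$, for $u\le t<v$. To execute it, we draw from $q_t$ at each step. Once $\bot$ is drawn, the option has *stopped*, and actions are uniform from that step until $v$. On intervals of length one we always use the option that plays a uniform action.

Given an option for each child of $I$, the *renewal process* on $I$ starts with a renewal at $u$. From a renewal at $t<v$, it picks uniformly one of the $m_t\le H$ children $[t,t']$, executes its option, and renews at $t'$. Let $R_t$ indicate a renewal at $t$. The *record* consists of the indicators, observations, actions and rewards on $I$.

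**The program.** Set
$$B=\frac{14AH^2C}{\varepsilon},\qquad\Gamma=24B^3,\qquad\bar\Gamma=A(H\Gamma)^4,\qquad\Lambda=6H\bar\Gamma^2B^2,$$
$$T=AH\Lambda,\qquad\kappa=T^{-2},\qquad\gamma=\frac1{2AH\Gamma},\qquad W=2B\Lambda.$$
These parameters and their inverses are $\mathrm{poly}(n)$. Let $B_t=B+v-t\le2B$.

Let $P$ be a law of records in which $x_u$ is deterministic. Fix a mode $\chi\in\{0,1\}$, where $0$ means exploring and $1$ means collecting reward. The variables are functions $V_t:\mathcal X\to[0,B_t]$ for $u\le t\le v$, and $\ell_t:\mathcal X^2\to[0,\log T]$ for $u\le t<v$. We set $\ell_v=0$, and abbreviate $V_t=V_t(x_t)$ and $\ell_t=\ell_t(x_t,x_v)$. For $\alpha\in\mathcal A$, define
$$w_t=\Lambda\big(\mathbb E_P[\chi r_t+V_{t+1}\mid x_t,a_t]-V_t\big)_+,$$
$$\beta_{t,\alpha}=\mathbb E_P\big[m_tA\,R_{t+1}\mathbf 1\{a_t=\alpha\}\,e^{\ell_{t+1}}\,\big|\,R_t,x_t,x_v\big],\qquad k_{t,\alpha}=(\log\beta_{t,\alpha}-\ell_t)_+.$$
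The conditional expectation in $w_t$ is a population pseudobackup with an unrestricted regression class. The one in $\beta_{t,\alpha}$ is *two-sided*, because it also conditions on the final observation. We minimize
$$F_P(V,\ell)=\mathbb E_P\Big[V_u+\frac{(1-\chi)e^{\ell_u}}{1+V_v}+\sum_{t=u}^{v-1}\Big(\frac{w_t^2}{2\Lambda}+\Lambda R_t\sum_\alpha k_{t,\alpha}^2+\kappa\ell_t^2\Big)+\kappa\sum_{t=u}^v(B_t-V_t)^2\Big].\tag{1}$$
Every term is nonnegative and convex. In particular, $\log\beta_{t,\alpha}$ is a log-sum-exp, and $e^\ell/(1+V)=\exp(\ell-\log(1+V))$. The terms weighted by $\kappa$ make the minimizer unique on the support of $P$.

Informally, the penalty on $k$ forces $e^{\ell_t(x,x')}$ to bound the factor by which the best policy could raise the probability of going from $x$ to $x'$. The second term of (1) turns this into a terminal reward $V_v$. The residuals $w_t$ are then the density ratios of a flow that pursues this reward.

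At the minimizer, define the inflow and outflow
$$i_u=1,\qquad i_t(x_t)=\mathbb E_P[w_{t-1}\mid x_t]\ \ (t>u),\qquad o_t(x_t,\alpha)=\mathbb E_P[w_t\mathbf 1\{a_t=\alpha\}\mid x_t].$$
The option extracted from $P$ is
$$q_t[P](\alpha\mid x)=\frac{o_t(x,\alpha)^2}{(o_t(x,\alpha)+\gamma)(i_t(x)+\gamma)},\tag{2}$$
with the remaining mass on $\bot$. Lemma C.1 shows that this is a distribution.

**The options of a hypothesis.** The same program applies to records of latent states. For a model $M$, we define latent options by recursion on the level. Let $P^{M,s}$ be the law of the latent record when the renewal process on $I$ runs in $M$ from $s_u=s$, using the mode-$0$ latent options of the children. The latent option on $I$ is $q[P^{M,s}]$. For $\theta=(M,\phi)$, we lift it to observations by
$$q^\theta_t(\cdot\mid x_u,x_t)=q_t[P^{M,\phi_u(x_u)}](\cdot\mid\phi_t(x_t)).$$

Let $\mathcal P_\theta$ be the set of record laws generated as follows. Draw $(s_u,g)$ from any joint law with $g$ compatible with $\phi$. Then draw a latent record from $P^{M,s_u}$ and replace each $s_t$ by $g_t(s_t)$. The set $\mathcal P_\theta$ is compact and convex. Finally, the disagreement of two hypotheses along a record is
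$$\Delta_{\theta,\theta'}=\sum_{t=u}^{v-1}D_{\mathsf H}^2\big(q_t^\theta(\cdot\mid x_u,x_t),\,q_t^{\theta'}(\cdot\mid x_u,x_t)\big).$$

**Theorem 4.1 (Identification).** *There is $K=\mathrm{poly}(n)$, $K\ge1$, such that the following holds for every interval of length at least two and both modes. For all $\theta,\theta'\in\Theta$, $P\in\mathcal P_\theta$ and $P'\in\mathcal P_{\theta'}$,*
$$\mathbb E_P[\Delta_{\theta,\theta'}]\le K\,D_{\mathsf H}^2(P,P').$$

**Theorem 4.2 (Optimality).** *Under Assumptions 2.1 and 2.2, the mode-$1$ option $q^{\theta^\star}$ on $[1,H+1]$ collects expected reward at least $J^\star-\varepsilon/2$ before it stops.*

### 4.2 Learning the Options

**Algorithm and guarantee.** A *roll-in* $\nu$ is any way of acting before step $u$. Let
$$L=\lceil\log_2H\rceil,\qquad e_j=\frac\varepsilon2\big(3H\sqrt{HWK}\big)^{j-L},\qquad N=\Big\lceil\frac2{e_0^2}\log\frac{2H^{2L}|\Theta|^2}\delta\Big\rceil.$$
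For a set $\mathcal P$ of laws, $\mathcal P^r$ denotes its closed Hellinger neighborhood of radius $r$.

> **Algorithm 1.** $\mathsf{Learn}(I=[u,v],\nu,\chi)$
>
> 1. If $v=u+1$, return the uniform option.
> 2. For $t=u,\dots,v-1$, let $\nu_t$ be the roll-in that runs $\nu$ and then the renewal process up to step $t$, conditioned on $R_t=1$ and using the options learned so far. For each child $I'$ starting at $t$, set $\hat q_{I'}=\mathsf{Learn}(I',\nu_t,0)$.
> 3. Collect $N$ records by running $\nu$ and then the renewal process with the options $\hat q_{I'}$.
> 4. Let $j$ be the level of $I$, and let $r=He_{j-1}$. For each ordered pair $(\theta,\theta')$, let
> $$\mathcal D_{\theta,\theta'}=\{P\in\mathcal P_\theta:\mathbb E_P[\Delta_{\theta,\theta'}]\ge9Kr^2\}.$$
> If this set is nonempty, test $\mathcal D_{\theta,\theta'}^r$ against $\mathcal P_{\theta'}^r$ using Lemma B.2. Eliminate $\theta'$ if the test selects the first set.
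> 5. Return $q^\theta$ for any surviving $\theta$, or an arbitrary option if none survives.

Renewal times are independent of the states, so $\nu_t$ can be executed. The final policy runs $\hat q=\mathsf{Learn}([1,H+1],\varnothing,1)$ and plays
$$\hat\pi_t(\alpha\mid x)=\hat q_t(\alpha\mid x_1,x)+\hat q_t(\bot\mid x_1,x)/A.$$

**Analysis and technical challenges.** Concatenating two options that each cover with ratio $\Gamma$ only gives ratio $\Gamma^2$. Repeating this over $\log_2H$ levels would give an exponential bound. The program restores the ratio to $\Gamma$ at every level (Lemma C.6). This works because its optimal value is controlled by coverability, however large the penalty $\Lambda$ is (Lemma C.4).

Estimation error must also compound slowly. Theorem 4.1 bounds squared Hellinger distance *linearly* by squared Hellinger distance. Losing a square root at each level would again give an exponential bound. This is why (1) uses smooth penalties and (2) has a square in the numerator.

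## 5 Discussion

Our results leave three questions open.

- **Polynomial sample complexity.** Each level of our recursion loses a polynomial factor, and we do not know whether this is necessary. A polynomial bound in our observation model would also cover Exogenous Block MDPs (Efroni et al., 2022).
- **Weaker knowledge of the latent dynamics.** We use a class of latent models. Would a Bellman-complete class of latent value functions suffice?
- **Computation.** We enumerate pairs of hypotheses and optimize over the full latent space. Since (1) is built from conditional expectations, an implementation with regression oracles may be possible.

## A Additional Related Work

**Coverability.** Polynomial bounds under coverability are known given Bellman completeness (Xie et al., 2023), realizable density ratios (Amortila et al., 2024b), a realizable model of the observed dynamics (Amortila et al., 2024c), or resets (Mhammedi et al., 2024). None of these follows from our assumptions. For time-correlated noise without resets, Efroni et al. (2022) require a small latent space with nearly deterministic dynamics.

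**Techniques.** Several of our ingredients come from earlier work.

- Recovering density ratios from the residuals of a regularized Bellman program is standard in offline RL (Nachum et al., 2019; Zhan et al., 2022).
- Conditioning on a future observation comes from multi-step inverse models (Efroni et al., 2022; Mhammedi et al., 2023).
- Truncating flows to keep density ratios bounded follows Huang et al. (2023).
- Pairwise elimination under realizability alone appears in Xie and Jiang (2021).
- Li (2026) limits error amplification by working in blocks of layers, and obtains $\exp(\Theta(\sqrt H))$ bounds in a different model.

## B Technical Background

**Lemma B.1.** *Let $P,P'$ be distributions on a finite set, let $Y$ be a function on that set, and let $\eta=D_{\mathsf H}(P,P')$. Write $\|f\|^2=\mathbb E_P|f|^2+\mathbb E_{P'}|f|^2$.*

*(a) $|\mathbb E_Pf-\mathbb E_{P'}f|\le\sqrt2\,\eta\|f\|$.*

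*(b) If $f,f'$ take values in $[0,m]$, then $\|\mathbb E_P[f\mid Y]-\mathbb E_{P'}[f'\mid Y]\|\le2\|f-f'\|+3m\eta$.*

*(c) $\mathbb E_PD_{\mathsf H}^2(P(\cdot\mid Y),P'(\cdot\mid Y))\le4\eta^2$, however $P'(\cdot\mid Y)$ is defined on null events.*

**Proof.** For (a), factor $P-P'=(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$ and apply Cauchy–Schwarz.

For (b), let $d$ be the difference of conditional expectations, and let $f''=f'-\mathbb E_{P'}[f'\mid Y]$. Then $|f''|\le m$ and $\mathbb E_{P'}[df'']=0$. By (a),
$$\mathbb E_Pd^2=\mathbb E_P[d(f-f')]+\mathbb E_P[df'']\le\|d\|\big(\|f-f'\|+\sqrt2\,m\eta\big).$$
Add the symmetric bound under $P'$.

For (c), let $P''$ have the $Y$-marginal of $P$ and the conditionals of $P'$. The left side equals $D^2_{\mathsf H}(P,P'')$, and $D_{\mathsf H}(P',P'')\le\eta$ by data processing. Apply the triangle inequality. ∎

**Lemma B.2 (Birgé, 1984; Le Cam, 1986, Chapter 16).** *Consider two nonempty compact convex sets of distributions on a finite set, at Hellinger distance at least $r$. There is a test that, given $N$ i.i.d. samples from any member of either set, selects the wrong set with probability at most $e^{-Nr^2/2}$.*

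For the model $M^\star$, define
$$p_{t,v}(y,z)=\max_\pi\mathbb P^\pi(s_v=z\mid s_t=y),\qquad c_{t,v}(y)=\sum_zp_{t,v}(y,z)\ge1.$$

**Lemma B.3.** *Under any history-dependent policy, $c_{t,v}(s_t)$ is a supermartingale in $t$. In particular, $\mathbb E[c_{t,v}(s_t)]\le c_{1,v}(s_1)\le C$.*

**Proof.** For every action $\alpha$, we have $\sum_{y'}M^\star_t(y'\mid y,\alpha)p_{t+1,v}(y',z)\le p_{t,v}(y,z)$. Sum over $z$. ∎

## C Proofs from Section 4

### C.1 The Flow Defined by the Program

**Lemma C.1.** *The minimizer of (1) has the following properties on the support of $P$.*

*(a) $\sum_\alpha o_t(x,\alpha)\le i_t(x)\le W$. Hence $q_t[P](\bot\mid x)\ge\gamma/(W+\gamma)$.*

*(b) If $\chi=0$ and $V_v(x)<B$, then $i_v(x)\ge e^{\ell_u(x_u,x)}/(4B^2)$.*

*(c) If $\chi=1$, then $\sum_t\mathbb E_P[w_tr_t]\ge V_u-1/B$.*

*(d) Let $P=P^{M,s}$. Let $d_t(y)$ be the probability that $q[P]$, run in $M$ from $s$, reaches $y$ at step $t$ without having stopped. Let $d_t(y,\alpha)=d_t(y)q_t[P](\alpha\mid y)$. Then*
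$$d_t(y)\le P(s_t=y)\,i_t(y),\qquad d_t(y,\alpha)\le P(s_t=y)\,o_t(y,\alpha).$$
*For each $t$, the slack in each inequality sums to at most $1/\Gamma$.*

**Proof.** Since $\chi r_t+V_{t+1}\le B_t$, we have $w_t\le W$, and $w_t=0$ wherever $V_t=B_t$. For $t<v$,
$$\frac{\partial F_P}{\partial V_t(x)}=P(x_t=x)\Big(i_t(x)-\sum_\alpha o_t(x,\alpha)-2\kappa(B_t-V_t(x))\Big).$$
If $V_t(x)<B_t$, this derivative is nonnegative by optimality. If $V_t(x)=B_t$, the outflow is zero. This proves the first claim of (a). The second follows from $\sum_\alpha q_t(\alpha\mid x)\le i_t/(i_t+\gamma)$.

For (b), the derivative in $V_v(x)$ has the same form, with $e^{\ell_u}/(1+V_v)^2$ in place of the outflow.

For (c), the direction $-V$ is feasible, so
$$0\le-V_u+\sum_t\mathbb E_P[w_t(V_t-V_{t+1})]+2\kappa\sum_t\mathbb E_P[(B_t-V_t)V_t].$$
The last term is at most $2\kappa B^2(H+1)\le1/B$. Combine this with $\mathbb E_P[w_t(r_t+V_{t+1}-V_t)]=\mathbb E_P[w_t^2]/\Lambda\ge0$.

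For (d), applying $M_t$ to the measure $P(s_t=y)o_t(y,\alpha)$ gives the measure $P(s_{t+1}=y')i_{t+1}(y')$. By (2), $i_tq_t\le o_t$, and
$$\sum_\alpha(o_t-i_tq_t)\le\sum_\alpha o_t\Big(\frac\gamma{i_t+\gamma}+\frac\gamma{o_t+\gamma}\Big)\le(A+1)\gamma.$$
By induction on $t$, both inequalities hold and the total slack grows by at most $2A\gamma$ per step. Finally, $2AH\gamma=1/\Gamma$. ∎

### C.2 Proof of Theorem 4.1

**Lemma C.2 (Invariance).** *If $P\in\mathcal P_\theta$ has deterministic $x_u$, then $q_t[P](\cdot\mid x_t)=q_t^\theta(\cdot\mid x_u,x_t)$ almost surely under $P$.*

**Proof.** Let $\theta=(M,\phi)$ and $P^\circ=P^{M,\phi_u(x_u)}$. The latent record has law $P^\circ$ and is independent of $g$. The event $\{x_t=x\}$ is the intersection of the latent event $\{s_t=\phi_t(x)\}$ with the table event $\{g_t(\phi_t(x))=x\}$. This gives the following fact.

(∗) *For functions of the latent record, conditioning on observations is the same as conditioning on the corresponding latent states.*

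Hence composing latent variables with $\phi$ preserves $w_t$, $k_{t,\alpha}$, $i_t$, $o_t$ and the objective. By uniqueness of the minimizer, it remains to show that $\min F_P\ge\min F_{P^\circ}$.

Given feasible $(V,\ell)$ on observations, define feasible latent variables by
$$\bar V_t(y)=\mathbb E_gV_t(g_t(y)),\qquad\bar\ell_t(y,z)=\mathbb E_g\ell_t(g_t(y),g_v(z)).$$
These are the conditional expectations of $V_t$ and $\ell_t$ given the entire latent record. We show term by term that $F_{P^\circ}(\bar V,\bar\ell)\le F_P(V,\ell)$.

For terms without an inner conditional expectation, this is Jensen's inequality. For $w_t$, average the residual $\mathbb E[\chi r_t+V_{t+1}\mid x_t,a_t]-V_t$ given $(s_t,a_t)$. The result is the residual of $\bar V$, so Jensen's inequality applies again.

For $k_{t,\alpha}$, condition throughout on $R_t=1$ and on $(s_t,s_v)$. Let $\bar\beta$ be the two-sided pseudobackup of $\bar\ell$ under $P^\circ$. If $\bar\beta=0$, the latent term vanishes. Otherwise, let
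$$\zeta=m_tAR_{t+1}\mathbf 1\{a_t=\alpha\}e^{\bar\ell_{t+1}}/\bar\beta.$$
By (∗), $\mathbb E[\zeta\mid x_t,x_v]=1$. Jensen's inequality under the density $\zeta$ gives
$$\log\beta_{t,\alpha}-\log\bar\beta=\log\mathbb E\big[\zeta e^{\ell_{t+1}-\bar\ell_{t+1}}\mid x_t,x_v\big]\ge\mathbb E\big[\zeta(\ell_{t+1}-\bar\ell_{t+1})\mid x_t,x_v\big].$$
The right side has mean zero, because $\zeta$ is a function of the latent record. So $\mathbb E[\log\beta_{t,\alpha}-\ell_t]\ge\log\bar\beta-\bar\ell_t$. Since $(\cdot)_+^2$ is convex and nondecreasing, the claim follows. ∎

**Lemma C.3 (Stability).** *Let $P,P'$ be any record laws with the same deterministic $x_u$. Then*
$$\mathbb E_P\sum_tD_{\mathsf H}^2\big(q_t[P](\cdot\mid x_t),q_t[P'](\cdot\mid x_t)\big)\le\mathrm{poly}(n)\,D_{\mathsf H}^2(P,P').$$
*This remains true if $q[P']$ is changed arbitrarily outside the support of $P'$.*

**Proof.** Use $\eta$ and $\|\cdot\|$ from Lemma B.1. Write $\xi=(V,\ell)$, and let $\xi(Z)$ be the vector of its at most $2H+1$ values along a record $Z$.

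The objective is a sum of $O(AH)$ terms. Each has one of the forms
$$\mathbb E_P[\Psi(\xi(Z))]\qquad\text{or}\qquad\mathbb E_P\big[\Psi\big(Y,\xi(Z),\mathbb E_P[\psi(Z,\xi(Z))\mid Y]\big)\big].$$
In the second form, $Y$ is $(x_t,a_t)$ or $(R_t,x_t,x_v)$, we have $\psi\ge0$, and $\Psi$ uses only coordinates of $\xi(Z)$ determined by $Y$. The functions $\Psi$ and $\psi$, their gradients in the real arguments, and the Lipschitz constants of those gradients are bounded by $\mathrm{poly}(n)$. The logarithm causes no singularity: since $\ell\ge0$, we have $(\log\beta-\ell)_+=(\log\max\{\beta,1\}-\ell)_+$.

Let $\xi$ and $\xi'$ minimize $F_P$ and $F_{P'}$, and let $d=\xi'-\xi$. For $\lambda\in[0,1]$, the chain rule and the tower property give
$$\frac{\mathrm d}{\mathrm d\lambda}F_P(\xi+\lambda d)=\mathbb E_P\langle G_{P,\lambda},d(Z)\rangle.$$
Here $G_{P,\lambda}$ is the sum over terms of $\nabla_\xi\Psi+\partial_3\Psi\,\nabla_\xi\psi$, where $\partial_3$ is the derivative in the inner conditional expectation. Thus $|G_{P,\lambda}|\le\mathrm{poly}(n)$. It depends on $P$ only through the inner conditional expectations, so Lemma B.1(b) gives $\|G_{P,\lambda}-G_{P',\lambda}\|\le\mathrm{poly}(n)\eta$. Together with Lemma B.1(a), this yields
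$$\Big|\frac{\mathrm d}{\mathrm d\lambda}(F_P-F_{P'})(\xi+\lambda d)\Big|\le\mathrm{poly}(n)\,\eta\|d\|.$$
By strong convexity and optimality,
$$\kappa\|d\|^2\le\big(F_P(\xi')-F_P(\xi)\big)+\big(F_{P'}(\xi)-F_{P'}(\xi')\big)\le\mathrm{poly}(n)\,\eta\|d\|.$$
Hence $\|d\|\le\mathrm{poly}(n)\eta$. Lemma B.1(b) now gives a bound of the same form for $\|w_t-w_t'\|$, and a second application gives one for $\|i_t-i_t'\|$ and $\|o_t(\cdot,\alpha)-o_t'(\cdot,\alpha)\|$.

The map $(o,i)\mapsto o/\sqrt{(o+\gamma)(i+\gamma)}$ is $\mathrm{poly}(n)$-Lipschitz on $[0,W]^2$. This controls $\sqrt{q_t(\alpha\mid x_t)}$. When $x_t$ lies in both supports, the lower bound in Lemma C.1(a) then controls $\sqrt{q_t(\bot\mid x_t)}$. Finally, the $P$-probability that $x_t$ lies outside its support under $P'$ is at most $\eta^2$. This event contributes at most $2\eta^2$ for each $t$. ∎

**Proof of Theorem 4.1.** Conditioning on $x_u=x$ preserves membership in $\mathcal P_\theta$ and $\mathcal P_{\theta'}$. If $P'(x_u=x)=0$, let $P'(\cdot\mid x)$ be any member of $\mathcal P_{\theta'}$ that starts at $x$. Lemmas C.2 and C.3 give
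$$\mathbb E_P[\Delta_{\theta,\theta'}\mid x_u=x]\le\mathrm{poly}(n)\,D_{\mathsf H}^2(P(\cdot\mid x),P'(\cdot\mid x)).$$
Average over $x$ using Lemma B.1(c). ∎

### C.3 Proof of Theorem 4.2

This subsection takes place entirely in $M^\star$. Fix an interval $I=[u,v]$ of length at least two and a state $s$. Write $P=P^{M^\star,s}$ and $c=c_{u,v}(s)$. Mode $1$ is used only for $I=[1,H+1]$ and $s=s_1$.

Let $O_t(z\mid y)$ be the probability that the renewal process ends at $z$ when it renews at step $t$ in state $y$. In particular, $O_v(z\mid y)=\mathbf 1\{y=z\}$. From a renewal at $t$, the event $\{R_{t+1}=1,a_t=\alpha\}$ has probability $1/(m_tA)$. So whenever $P(R_t=1,s_t=y,s_v=z)>0$, the value of $\beta_{t,\alpha}$ on this event satisfies
$$\beta_{t,\alpha}\,O_t(z\mid y)=\sum_{y'}M_t^\star(y'\mid y,\alpha)\,O_{t+1}(z\mid y')\,e^{\ell_{t+1}(y',z)}.\tag{3}$$

**Lemma C.4 (Value of the program).** $\min F_P\le3c$.

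**Proof.** Where $O_t(z\mid y)>0$, let $\mu_t(y,z)=p_{t,v}(y,z)/O_t(z\mid y)\ge1$ and $\ell_t=\log\min\{\mu_t,T\}$. Elsewhere let $\ell_t=0$. By (3), $\beta_{t,\alpha}\le\mu_t$ when $R_t=1$. Therefore
$$R_tk_{t,\alpha}^2\le R_t\big(\log(\mu_t/T)\big)_+^2\le R_t\mu_t/T.$$
Lemma B.3 gives $\mathbb E_P[R_t\mu_t]\le\mathbb E_P[c_{t,v}(s_t)]\le c$. The penalties on $k$ thus total at most $\Lambda AHc/T=c$. The terms weighted by $\kappa$ total at most $1\le c$.

If $\chi=0$, take $V=0$. Then $w_t=0$, and the first two terms of (1) contribute at most $\mathbb E_P\mu_u\le c$. If $\chi=1$, take $V$ to be the optimal value function. Then $w_t=0$ and $V_u\le1\le c$. ∎

From now on, $(V,\ell)$ is the minimizer. Since every term of (1) is nonnegative,
$$V_u\le3c,\qquad\sum_t\mathbb E_Pw_t^2\le6c\Lambda,\qquad\sum_{t,\alpha}\mathbb E_P[R_tk_{t,\alpha}^2]\le\frac{3c}\Lambda.\tag{4}$$

Fix an optimal Markov policy $\pi$ for $M^\star$, and write $\mathbb P_s$ for its law when started from $s_u=s$. For an interval $I'=[t,t']$, let $\sigma_{I'}(z\mid y)$ be the probability that its mode-$0$ latent option goes from $y$ to $z$ without stopping. Let $\pi_{I'}(z\mid y)$ be the probability that $\pi$ goes from $y$ to $z$. Define the coverage event
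$$\mathcal E_{I'}=\{\pi_{I'}(s_{t'}\mid s_t)\le\Gamma\,\sigma_{I'}(s_{t'}\mid s_t)\}.$$
Let $\mathcal G_t$ be the intersection of $\mathcal E_{I'}$ over the children of $I$ that end by step $t$, and let $\mathcal G=\mathcal G_v$. The events $\mathcal G_t$ decrease in $t$, and $\mathcal G_t$ is determined by $s_u,\dots,s_t$.

**Lemma C.5 (Error transfer).** *For $u\le t<v$ and all $y,z,\alpha$,*
$$\mathbb P_s(\mathcal G_t,s_t=y,a_t=\alpha)\le\bar\Gamma\,P(s_t=y,a_t=\alpha),\tag{5}$$
$$\mathbb P_s(\mathcal G,s_t=y,s_v=z)\le\bar\Gamma\,P(R_t=1,s_t=y,s_v=z).\tag{6}$$
*Moreover,*
$$\mathbb E_s\Big[\mathbf 1_{\mathcal G}\Big(V_v+\chi\sum_tr_t\Big)\Big]\le V_u+\frac cB.\tag{7}$$

**Proof.** Split each of $[u,t]$ and $[t,v]$ into at most two children. Under $\mathbb P_s$, the joint law of the states at the endpoints is a product of kernels $\pi_{I'}$. On $\mathcal G$, each factor is at most $\Gamma\sigma_{I'}$. The renewal process chooses each of these children with conditional probability at least $1/H$. Summing over the intermediate states gives (6), with factor $(H\Gamma)^4$.

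For (5), use only the split of $[u,t]$. Then append the child $[t,t+1]$ and the action $\alpha$, which have probability at least $1/(AH)$. The resulting factor is at most $AH(H\Gamma)^2\le\bar\Gamma$.

On the support of $P$, the pseudobackup in $w_t$ equals the true latent backup. By (5),
$$\mathbb E_s[\mathbf 1_{\mathcal G_t}(\chi r_t+V_{t+1})]\le\mathbb E_s[\mathbf 1_{\mathcal G_t}V_t]+\frac{\bar\Gamma}\Lambda\mathbb E_Pw_t.$$
Telescope, using $\mathcal G_{t+1}\subseteq\mathcal G_t$ and the nonnegativity of $V$ and $r$. By (4) and Cauchy–Schwarz, the total error is at most $(\bar\Gamma/\Lambda)\sqrt{6c\Lambda H}=\sqrt c/B\le c/B$. ∎

**Lemma C.6 (Coverage is restored).** $\mathbb P_s(\mathcal G\setminus\mathcal E_I)\le6c/B$.

**Proof.** Take $\chi=0$. Let $k_t(y,z)=\max_\alpha k_{t,\alpha}$ if $P(R_t=1,s_t=y,s_v=z)>0$, and let $k_t(y,z)=\infty$ otherwise. Let $U_t(y,z)=O_t(z\mid y)e^{\ell_t(y,z)}$. By (3), for all $y,z,\alpha$,
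$$U_t(y,z)\ge e^{-k_t(y,z)}\sum_{y'}M_t^\star(y'\mid y,\alpha)\,U_{t+1}(y',z).$$
Unroll this inequality along $\pi$. For the event $\mathcal K=\{\sum_tk_t(s_t,s_v)\le1\}$, we obtain
$$\mathbb P_s(\mathcal K,s_v=z)\le e\cdot U_u(s,z)=e\cdot P(s_v=z)\,e^{\ell_u(s,z)}.\tag{8}$$

We now cover $\mathcal G\setminus\mathcal E_I$ by three events.

First, Markov's inequality, (6) and (4) give
$$\mathbb P_s(\mathcal G\setminus\mathcal K)\le H\sum_t\mathbb E_s[\mathbf 1_{\mathcal G}k_t^2]\le\frac{3cH\bar\Gamma}\Lambda\le\frac cB.$$

Second, (7) and (4) give $\mathbb P_s(\mathcal G,V_v=B)\le4c/B$.

Third, let $\mathcal Z=\{z:\pi_I(z\mid s)>\Gamma\sigma_I(z\mid s)\}$, so that $\sigma_I(\mathcal Z\mid s)\le1/\Gamma$. By (8) and parts (b) and (d) of Lemma C.1,
$$\mathbb P_s(\mathcal K,V_v<B,s_v\in\mathcal Z)\le12B^2\sum_{z\in\mathcal Z}P(s_v=z)\,i_v(z)\le12B^2\Big(\sigma_I(\mathcal Z\mid s)+\frac1\Gamma\Big)\le\frac1B.$$
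Add the three bounds and use $c\ge1$. ∎

**Proof of Theorem 4.2.** Run $\pi$ from $s_1$. For intervals of length one, $\mathcal E_I$ always holds, because $\Gamma\ge A$. If some $\mathcal E_I$ fails, take a shortest such interval. The events of all its children then hold. There are at most $H^2$ intervals, so Lemmas C.6 and B.3 show that some $\mathcal E_I$ fails with probability at most $6H^2C/B$.

Now take $I=[1,H+1]$ and $\chi=1$. Since total reward is at most one, (7) gives $V_1\ge J^\star-6H^2C/B-C/B$. By parts (c) and (d) of Lemma C.1, the option's expected reward before stopping is at least
$$\sum_t\mathbb E_P[w_tr_t]-\frac H\Gamma\ge V_1-\frac2B\ge J^\star-\frac{7H^2C}B\ge J^\star-\frac\varepsilon2.$$
By Assumption 2.2, $q^{\theta^\star}$ executes exactly this latent option. ∎

## D Proof of Theorem 3.1

**The tests are well defined.** By Theorem 4.1, $\mathcal D_{\theta,\theta'}$ and $\mathcal P_{\theta'}$ are at Hellinger distance at least $3r$. Their $r$-neighborhoods are therefore at distance at least $r\ge e_0$. These neighborhoods are compact, and they are convex because $D_{\mathsf H}^2$ is jointly convex. So Lemma B.2 applies.

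Each call makes at most $H^2$ recursive calls, so there are at most $2H^{2L}$ calls in total. Each uses fresh episodes and runs at most $|\Theta|^2$ tests. By the choice of $N$, with probability at least $1-\delta$, every test whose data law lies in one of its two sets selects that set. We work on this event.

**The induction.** Let $\mathcal L(\nu,q)$ be the joint law of the table and the history through step $v$, including the stopping decisions, when we run $\nu$ and then $q$. We claim that every call at level $j$ returns an option $\hat q$ with
$$D_{\mathsf H}\big(\mathcal L(\nu,\hat q),\mathcal L(\nu,q^{\theta^\star})\big)\le e_j.\tag{9}$$
At level $0$ the two options coincide. Consider a call at level $j\ge1$, and assume (9) for its children.

*Step 1: the data are close to ideal.* Let $\widehat P$ be the law of the collected records. Let $P^\star$ be the law obtained with the same roll-in when every child uses its option $q^{\theta^\star}$. Those options depend only on latent states, so $P^\star\in\mathcal P_{\theta^\star}$.

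For $u\le t\le v$, let hybrid $t$ use the learned options for children starting before $t$, and the true options for the rest. Hybrids $t$ and $t+1$ differ only when $R_t=1$. In that case the history before $t$ is generated by $\nu_t$, one child is executed with different options, and the continuations have the same conditional law. By (9) and data processing, the two hybrids are within distance $e_{j-1}$. The triangle inequality gives $D_{\mathsf H}(\widehat P,P^\star)\le He_{j-1}=r$.

*Step 2: survivors agree with the truth.* Since $\widehat P\in\mathcal P_{\theta^\star}^r$, no test eliminates $\theta^\star$. If $\mathbb E_{P^\star}[\Delta_{\theta^\star,\theta}]\ge9Kr^2$, then $\widehat P\in\mathcal D_{\theta^\star,\theta}^r$, and $\theta$ is eliminated. So the returned $\theta$ satisfies $\mathbb E_{P^\star}[\Delta_{\theta^\star,\theta}]<9Kr^2$.

*Step 3: change of measure.* Interpolate between the two options by using $q^{\theta^\star}$ before step $t$ and $q^\theta$ from step $t$ on. The squared Hellinger distance between consecutive interpolants is
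$$\mathbb E^{\nu,q^{\theta^\star}}\big[\mathbf 1\{\text{not stopped before }t\}\,D_{\mathsf H}^2(q_t^{\theta^\star},q_t^\theta)\big].$$
Condition on $(s_u,g)$. By parts (a) and (d) of Lemma C.1, the law of $s_t$ on the event of not having stopped is at most $W$ times its law under $P^{M^\star,s_u}$. The triangle inequality and Cauchy–Schwarz then give
$$D_{\mathsf H}^2\big(\mathcal L(\nu,q^\theta),\mathcal L(\nu,q^{\theta^\star})\big)\le HW\,\mathbb E_{P^\star}[\Delta_{\theta^\star,\theta}]\le9H^3WK\,e_{j-1}^2=e_j^2.$$
This proves (9).

**Conclusion.** The top-level call has error $e_L=\varepsilon/2$. Total variation distance is at most $D_{\mathsf H}$, and the reward collected before stopping lies in $[0,1]$. By Theorem 4.2, $\hat q$ collects expected reward at least $J^\star-\varepsilon$ before it stops. The policy $\hat\pi$ can be coupled with $\hat q$ until that time, and later rewards are nonnegative. Hence $J(\hat\pi)\ge J^\star-\varepsilon$.

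The number of episodes is at most $2H^{2L}N$. Since $W$ and $K$ are $\mathrm{poly}(n)$, we have $e_0^{-2}=n^{O(\log H)}$. The total is therefore $n^{O(\log H)}\log(2|\mathcal M||\Phi|/\delta)$. ∎
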